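\documentclass[11pt]{article}
\usepackage[british]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Cr}{C_{\mathcal R}}
\newcommand{\fS}{\mathfrak S}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\supnorm}[1]{\|#1\|_\infty}
\newcommand{\Net}[2]{\mathcal N_\varphi^{#1}(#2)}
\newcommand{\cNet}[2]{\overline{\mathcal N_\varphi^{#1}(#2)}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}

\title{A short proof of noncompact uniform universal approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Nuland's noncompact uniform approximation theorem is given a short and self-contained proof. The theorem says that if networks with one hidden layer and activation function $\varphi$ uniformly approximate a single nonzero element of $C_0(\R)$, then they uniformly approximate all of $C_0(\R^n)$, for every $n$. We write a test function as an integral of neurons over their weights and biases, and replace the integral by Riemann sums. These converge uniformly on $\R^n$ because rescaling the argument of a function of one variable does not increase its total variation. For continuous $\varphi$ with finite limits at $\pm\infty$, we also recover the exact description of the approximable functions. When the two limits differ, this comes down to the polarisation identity.
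\end{abstract}

\section{Introduction}

The classical uniform approximation theorems for neural networks \cite{Cybenko,Funahashi,Hornik,LLPS} control the error on a compact set of inputs. Control on the whole of $\R^n$ is more delicate, since a neuron
\[
x\mapsto\varphi(a\cdot x+b)\qquad(a\in\R^n,~b\in\R)
\]
is constant along hyperplanes. Nevertheless, van Nuland \cite{vN} proved that every continuous function vanishing at infinity is a uniform limit of linear combinations of neurons, under a condition on $\varphi$ that is also necessary. Uniform approximation on the whole space by step functions and sigmoids had been studied earlier by Ito \cite{Ito91,Ito92} and by Chen, Chen and Liu \cite{CCL}.

The proof in \cite{vN} climbs through the dimensions. The line is treated by Hahn--Banach duality and a theorem of Hornik \cite{Hornik}. The plane takes asymptotic expansions of rotational averages, a counting argument for dyadic Riemann sums, and a second duality argument. Higher dimensions follow by induction and the Stone--Weierstrass theorem. For the particular functions $(ax+by-is)^{-1}$ on the plane, Buchholz and van Nuland \cite[Section 3]{BvN} outline a shorter route. They integrate over the weights, estimate the squares of the Riemann sums, and use Mazur's lemma twice to turn weak convergence into uniform convergence.

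Both arguments work around one obstacle: in the supremum norm, a neuron does not depend continuously on its weights. Our observation is that continuity is not needed. The error of a Riemann sum is bounded by the \emph{total variation} of the integrand. As a function of any one weight, $g(a\cdot x+b)$ has total variation at most that of $g$, however large $x$ is. Plain Riemann sums therefore converge uniformly in $x$ (Lemma \ref{lem:Riemann}).

It remains to write a test function as an absolutely convergent integral of neurons (Lemma \ref{lem:integral}). These two lemmas treat all dimensions and all admissible activation functions at once. No duality or weak convergence occurs, and no universal approximation theorem is assumed, not even in one variable.

The tools have a long history. The estimate for Riemann sums in one variable is in \cite[Part II, Problem 9]{PS}. Integrals of neurons go back to Irie and Miyake \cite{IM}. They were discretised on compact sets by Funahashi \cite{Funahashi}, and on the whole space, for step functions and sigmoids and by way of Radon inversion, by Ito \cite{Ito91}. Lemma \ref{lem:integral} is a form of the ridgelet reconstruction formula of Murata \cite{Murata} and Cand\`es \cite{Candes}, and its proof separates variables on the Fourier side as in \cite{SII}. What we contribute is the combination that makes the proof short.

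\subsection{The case $\varphi(-\infty)=\varphi(\infty)$}
For continuous nonconstant $\varphi$ with finite limits $\varphi(\pm\infty)$, the approximable functions are identified exactly in \cite{vN}. If the limits agree, they form the real part of the commutative resolvent algebra of \cite{vN19}. This follows quickly from the approximation of $C_0(\R^n)$, and we include van Nuland's deduction for completeness.

\subsection{The case $\varphi(-\infty)\neq\varphi(\infty)$}
If the limits differ, the task is to approximate products of sigmoids with two hidden layers. In \cite[Section 5.1]{vN} this is done by a nested induction on wedge functions. We use the polarisation identity instead, which writes a product as a linear combination of powers of sums. The first layer forms the sums and the second takes the powers. This identity is a known way of making networks multiply; see for instance \cite{LTR}.

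\section{Notation and statement of results}

We write $C_0(\R^n)$ for the continuous functions that vanish at infinity and $C_{\rm b}(\R^n)$ for the bounded continuous functions. A subscript ${\rm c}$ means compact support, and $C_0(\R^0)=\R$. Functions are real-valued, except within the proof of Lemma \ref{lem:integral}. A bar denotes closure under uniform convergence on the whole space, also for sets of unbounded functions.

For any $\varphi\colon\R\to\R$ and $n,l\in\N=\{1,2,\ldots\}$, the spaces of networks with $l$ hidden layers are given by
\begin{align*}
\Net{1}{\R^n}&:=\spn\{x\mapsto\varphi(a\cdot x+b)\mid a\in\R^n,~b\in\R\},\\
\Net{l+1}{\R^n}&:=\spn\{x\mapsto\varphi(f(x)+b)\mid f\in\Net{l}{\R^n},~b\in\R\}.
\end{align*}
Their union over $l$ is called $\Net{\infty}{\R^n}$. An affine substitution sends networks to networks and does not increase uniform distances, so
\begin{equation}\label{eq:affine}
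g\in\cNet{1}{\R^k},\quad P\colon\R^n\to\R^k\text{ affine}
\quad\Longrightarrow\quad g\circ P\in\cNet{1}{\R^n}.
\end{equation}

The first theorem is the approximation theorem in its strongest form \cite[Theorem 3.7]{vN}. Its last sentence contains \cite[Theorem 2.1]{vN}, where the polynomials have degree at most one.

\begin{thm}[van Nuland]\label{thm:C0}
For an arbitrary function $\varphi\colon\R\to\R$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\cNet{1}{\R}$ contains a nonzero element of $C_0(\R)$.
\item[(ii)] $C_0(\R^n)\subseteq\cNet{l}{\R^n}$ for all $n,l\in\N$.
\end{enumerate}
Both hold if $\varphi$ is continuous and not a polynomial, and there are polynomials $q_\pm$ such that $\varphi(t)-q_\pm(t)\to0$ as $t\to\pm\infty$.
\end{thm}

The second theorem combines \cite[Theorems 2.2 and 2.4]{vN}. It concerns the spaces
\begin{align*}
\Cr(\R^n)&:=\overline{\spn}\,\{g\circ P\mid k\geq0,~g\in C_0(\R^k),~P\colon\R^n\to\R^k\text{ linear}\},\\
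\fS(\R^n)&:=\overline{\spn}\,\Big\{x\mapsto\prod_{j=1}^m\tanh(a_j\cdot x)~\Big|~m\geq0,~a_j\in\R^n\Big\}.
\end{align*}
Both are closed unital subalgebras of $C_{\rm b}(\R^n)$, because both spanning sets contain $1$ and are closed under products. For the first set, note that $(g_1\circ P_1)(g_2\circ P_2)=(g_1\otimes g_2)\circ(P_1,P_2)$.

\begin{thm}[van Nuland]\label{thm:bounded}
Let $n\in\N$, and suppose that $\varphi\in C(\R)$ is nonconstant and has finite limits $\varphi(\pm\infty)$.
\begin{enumerate}
\item If $\varphi(-\infty)=\varphi(\infty)$, then $\cNet{l}{\R^n}=\Cr(\R^n)$ for $1\leq l\leq\infty$.
\item If $\varphi(-\infty)\neq\varphi(\infty)$, then $\cNet{l}{\R^n}=\fS(\R^n)$ for $2\leq l\leq\infty$. If also $n\geq2$, then every $d>0$ occurs as the uniform distance from an element of $\Net{2}{\R^n}$ to $\Net{1}{\R^n}$, so these two spaces have different closures.
\end{enumerate}
In either case $\cNet{\infty}{\R^n}$ is an algebra.
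\end{thm}

For networks with several outputs, the theorems apply to each component.

\section{Functions vanishing at infinity}

This section proves Theorem \ref{thm:C0}. For $\chi\in C_0(\R)$ and $w\in L^1(\R^n\times\R)$, consider the integral of neurons
\[
I_w(x):=\iint\chi(a\cdot x+b)\,w(a,b)\,da\,db\qquad(x\in\R^n).
\]
The noncompactness of $\R^n$ is dealt with entirely in the first lemma.

\begin{lem}\label{lem:Riemann}
For all $\chi\in C_0(\R)$ and $w\in L^1(\R^{n+1})$ we have $I_w\in\overline{\mathcal N^1_\chi(\R^n)}$.
\end{lem}
\begin{proof}
We have $\supnorm{I_w}\leq\supnorm{\chi}\|w\|_1$, and the indicator functions of axis-parallel cubes span a dense subspace of $L^1$. We may therefore assume that $w=1_Q/|Q|$ for such a cube $Q$. Cut $Q$ into $N^{n+1}$ equal cubes and let $Q_N$ be the set of their lower corners. For $g\in C_0(\R)$, put
\[
E_Ng(x):=\frac1{|Q|}\iint_Q g(a\cdot x+b)\,da\,db-\frac1{N^{n+1}}\sum_{(a,b)\in Q_N}g(a\cdot x+b).
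\]
It suffices to show that $\supnorm{E_N\chi}\to0$.

The mean of $u\in C^1(\R)$ over an interval $J$ differs from its value at the left endpoint by at most $\int_J|u'|$. Averaging over the $N$ equal parts of an interval $[\alpha,\beta]$ gives
\begin{equation}\label{eq:variation}
\bigg|\frac1{\beta-\alpha}\int_\alpha^\beta u(t)\,dt-\frac1N\sum_{j=0}^{N-1}u\Big(\alpha+j\,\frac{\beta-\alpha}N\Big)\bigg|\leq\frac1N\int_\alpha^\beta|u'(t)|\,dt.
\end{equation}
Let $g\in C^1_{\rm c}(\R)$. As a function of any one of $a_1,\ldots,a_n,b$, the expression $g(a\cdot x+b)$ has the form $u(t)=g(\lambda t+\mu)$, and $\int_\R|u'|\leq\|g'\|_1$ for all $\lambda,\mu\in\R$. Now replace the $n+1$ integral means in $E_Ng(x)$ by discrete means, one variable at a time. By \eqref{eq:variation}, each step costs at most $\|g'\|_1/N$, since averaging over the other variables preserves this bound. Thus $|E_Ng(x)|\leq(n+1)\|g'\|_1/N$ for every $x\in\R^n$, and so
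\[
\supnorm{E_N\chi}\leq2\supnorm{\chi-g}+\frac{n+1}N\|g'\|_1.
\]
Let $N\to\infty$, and then use that $C^1_{\rm c}(\R)$ is dense in $C_0(\R)$.
\end{proof}

The second lemma uses two textbook facts about the Fourier transform $\hat u(\xi)=\int u(y)e^{-i\xi\cdot y}\,dy$. It is injective on $L^1$, and every function in $C_{\rm c}^\infty$ is the transform of a function in $L^1$.

\begin{lem}\label{lem:integral}
Let $\chi\in C_0(\R)$ with $\chi(0)\neq0$. Every $f\in C_{\rm c}^\infty(\R^n)$ equals $I_w$ for some $w\in L^1(\R^{n+1})$.
\end{lem}
\begin{proof}
Take $k\in L^1(\R)$ such that $\hat k\in C^\infty_{\rm c}(\R)$ equals $1$ near $0$. The dilates $k_s(t):=k(t/s)/s$, $s>0$, have the same property. By dominated convergence, $\int\chi k_s=\int\chi(st)k(t)\,dt$ tends to $\chi(0)$ as $s\to0$, and to $0$ as $s\to\infty$. For small $s$, a suitable multiple $h$ of $k_s-k_{1/s}$ therefore satisfies
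\[
\int\chi h=1\qquad\text{and}\qquad\hat h\in C^\infty_{\rm c}(\R\setminus\{0\}).
\]
The function $(\xi,\tau)\mapsto f(\xi/\tau)\hat h(\tau)$, extended by zero to $\tau=0$, is then smooth and compactly supported. Hence it equals $\hat w$ for some $w\in L^1(\R^{n+1})$.

Fix $x\in\R^n$. By Fubini's theorem, $w_x(t):=\int w(a,t-a\cdot x)\,da$ defines an element of $L^1(\R)$, and for every bounded continuous $u$,
\[
\int u(t)\,w_x(t)\,dt=\iint u(a\cdot x+b)\,w(a,b)\,da\,db.
\]
The choice $u(t)=e^{-i\tau t}$ gives $\widehat{w_x}(\tau)=\hat w(\tau x,\tau)=f(x)\hat h(\tau)$, so $w_x=f(x)h$ almost everywhere. The choice $u=\chi$ now gives $I_w(x)=f(x)\int\chi h=f(x)$. As $\chi$ and $f$ are real, we may replace $w$ by its real part.
\end{proof}

Further layers are added by the argument at the end of the proof of \cite[Proposition 3.6]{vN}. We state it for a general outer function $g$, which will pay off in Section \ref{sct:converse}.

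\begin{lem}\label{lem:layer}
Suppose that $C_0(\R)\subseteq\cNet{1}{\R}$, and let $l\in\N$. If $f\in\cNet{l}{\R^n}$ is bounded and $g\in C(\R)$, then $g\circ f\in\cNet{l+1}{\R^n}$. In particular, $f\in\cNet{l+1}{\R^n}$.
\end{lem}
\begin{proof}
Since $f$ is bounded, we may assume that $g$ has compact support. Choose $f_j\in\Net{l}{\R^n}$ and $g_j\in\Net{1}{\R}$ converging uniformly to $f$ and $g$. Then $g_j\circ f_j\in\Net{l+1}{\R^n}$, and uniform continuity of $g$ gives
\[
\supnorm{g_j\circ f_j-g\circ f}\leq\supnorm{g_j-g}+\supnorm{g\circ f_j-g\circ f}\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:C0}]
Clearly (ii) implies (i). Assume (i), and take a nonzero $\chi\in\cNet{1}{\R}\cap C_0(\R)$. By \eqref{eq:affine}, we may translate $\chi$ so that $\chi(0)\neq0$. Lemmas \ref{lem:Riemann} and \ref{lem:integral}, followed by \eqref{eq:affine}, give
\[
C^\infty_{\rm c}(\R^n)\subseteq\overline{\mathcal N^1_\chi(\R^n)}\subseteq\cNet{1}{\R^n}.
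\]
Taking closures proves (ii) for $l=1$, and Lemma \ref{lem:layer} extends it to all $l$.

For the last assertion we use finite differences, as in \cite{vN}. Write $\Delta u(t):=u(t)-u(t-1)$, and let $m\in\N$ exceed the degrees of $q_\pm$. Then $\Delta^mq_\pm=0$, so $\Delta^m\varphi\in\Net{1}{\R}\cap C_0(\R)$. The operator $\Delta$ maps the space of functions tending to $0$ at $-\infty$ into itself. It is injective there, because a periodic function in that space is zero. Since $\varphi-q_-$ is a nonzero element of the space, $\Delta^m\varphi=\Delta^m(\varphi-q_-)\neq0$. Hence (i) holds.
\end{proof}

\section{Bounded activation functions with equal limits}

From here on, $\varphi$ is continuous and nonconstant with finite limits at $\pm\infty$. Theorem \ref{thm:C0} applies with constant $q_\pm$, so Lemma \ref{lem:layer} is available. The neurons with $a=0$ show that $\Net{1}{\R^n}$ contains the constants. Both upper bounds in Theorem \ref{thm:bounded} come from the following standard fact, cf.\ \cite[Lemma 4.3]{vN}.

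\begin{lem}\label{lem:algebra}
Let $A$ be a closed unital subalgebra of $C_{\rm b}(\R^n)$. If $f\in A$ and $g$ is continuous on a compact interval containing the range of $f$, then $g\circ f\in A$. Consequently, $\Net{1}{\R^n}\subseteq A$ implies $\cNet{\infty}{\R^n}\subseteq A$.
\end{lem}
\begin{proof}
The first claim is clear for polynomials $g$, and follows in general from the Weierstrass approximation theorem. For the second, apply the first to $g=\varphi(\,\cdot+b)$ and use induction on the number of layers.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}, part 1]
If the limits agree, then $\varphi(\,\cdot+b)-\varphi(\infty)\in C_0(\R)$, so every neuron belongs to $\Cr(\R^n)$. Lemma \ref{lem:algebra} gives $\cNet{\infty}{\R^n}\subseteq\Cr(\R^n)$. Conversely, Theorem \ref{thm:C0} and \eqref{eq:affine} give $\Cr(\R^n)\subseteq\cNet{1}{\R^n}$, and Lemma \ref{lem:layer} carries this inclusion to every depth.
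\end{proof}

\section{Bounded activation functions with unequal limits}

Assume now that $\varphi(-\infty)\neq\varphi(\infty)$. The three propositions of this section together prove part 2 of Theorem \ref{thm:bounded}.

\begin{prop}\label{prop:upper}
We have $\cNet{\infty}{\R^n}\subseteq\fS(\R^n)$.
\end{prop}
\begin{proof}
Let $b\in\R$. Because $\varphi$ has finite limits, there is a $g\in C([-1,1])$ with $\varphi(t+b)=g(\tanh t)$ for all $t$. By the first part of Lemma \ref{lem:algebra}, each neuron $x\mapsto g(\tanh(a\cdot x))$ lies in $\fS(\R^n)$. The second part gives the claim.
\end{proof}

\subsection{The opposite inclusion}\label{sct:converse}

\begin{prop}\label{prop:lower}
We have $\fS(\R^n)\subseteq\cNet{l}{\R^n}$ for all $l\geq2$.
\end{prop}
\begin{proof}
Since the limits of $\varphi$ differ, there are $\alpha,\beta\in\R$ with $\tanh-\alpha\varphi-\beta\in C_0(\R)$. Theorem \ref{thm:C0} then gives $\tanh\in\cNet{1}{\R}$. Let $m\in\N$ and $a_1,\ldots,a_m\in\R^n$. By \eqref{eq:affine}, the bounded functions $u_j(x):=\tanh(a_j\cdot x)$ lie in $\cNet{1}{\R^n}$. The polarisation identity reads
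\begin{equation}\label{eq:polarisation}
u_1\cdots u_m=\frac1{2^m\,m!}\sum_{\epsilon\in\{\pm1\}^m}\epsilon_1\cdots\epsilon_m\,(\epsilon_1u_1+\dots+\epsilon_mu_m)^m.
\end{equation}
To verify it, expand the power. The sum over $\epsilon$ removes every monomial in which some $u_j$ has an even exponent. Only $u_1\cdots u_m$ remains, and it occurs $m!$ times for each $\epsilon$.

By Lemma \ref{lem:layer} with $g(t)=t^m$, every summand of \eqref{eq:polarisation} lies in $\cNet{2}{\R^n}$. So do the constants, which proves the claim for $l=2$. Lemma \ref{lem:layer} extends it to larger $l$.
\end{proof}

\begin{remark}
The proofs of Propositions \ref{prop:upper} and \ref{prop:lower} work with any bounded, continuous, strictly monotone function in place of $\tanh$, if $[-1,1]$ is replaced by the closure of its range.
\end{remark}

\subsection{One layer versus two layers}

The last argument is that of \cite[Theorem 5.10]{vN}, applied to a generator of $\fS(\R^n)$.

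\begin{prop}\label{prop:distance}
Let $n\geq2$ and $d>0$. Some element of $\Net{2}{\R^n}$ has uniform distance $d$ from $\Net{1}{\R^n}$.
\end{prop}
\begin{proof}
Put $f(x):=\tanh(x_1)\tanh(x_2)$, and let $g(x)=\sum_jc_j\varphi(a_j\cdot x+b_j)$ be any one-layer network. Choose $y,z\in\R^n$ with $y_1y_2>0>z_1z_2$, neither orthogonal to any nonzero $a_j$. Whenever the limit exists, write
\[
L(u):=\lim_{t\to\infty}\big(u(ty)+u(-ty)-u(tz)-u(-tz)\big).
\]
A neuron with $a_j=0$ is constant. For a neuron $u$ with $a_j\neq0$, both $u(ty)+u(-ty)$ and $u(tz)+u(-tz)$ tend to $\varphi(\infty)+\varphi(-\infty)$. Hence $L(g)=0$, whereas $L(f)=4$. It follows that $4=L(f-g)\leq4\supnorm{f-g}$, so $f$ has distance at least $1$ from $\Net{1}{\R^n}$.

By Proposition \ref{prop:lower}, some two-layer network lies within $1/2$ of $f$. Its distance $\delta$ from the vector space $\Net{1}{\R^n}$ is finite and at least $1/2$. Multiplying this network by $d/\delta$ completes the proof.
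\end{proof}

\section{Open questions}

Two matters are not settled by the arguments above. The first is quantitative. The regular grid of Lemma \ref{lem:Riemann} was chosen for simplicity, and we have not addressed the question in \cite{vN} of how many nodes a given uniform accuracy requires.

The second concerns a single hidden layer when $n\geq2$ and the limits of $\varphi$ differ. In that case $\cNet{1}{\R^n}$ is a proper subspace of $\fS(\R^n)$ containing $\Cr(\R^n)$. Can it be described by explicit conditions on limits at infinity, like the one used in Proposition \ref{prop:distance}?

\end{document}
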